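# Path Defense from a Common Base: Worst-Case Team Size and Standoff Among Planar Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiplayer reach-avoid game, a team of defenders tries to keep a team of attackers out of a target. The path defense method of Chen, Zhou and Tomlin gives each attacker one defender, and needs a single shortest path that encloses the target. We ask what defense costs when no such path is assumed. The defenders start at a common base in a polygonal domain with $h$ obstacles. The target lies within travel distance $1$ of the base, and the attackers start at distance at least $1+S$. All results assume full information and concern the worst case over domains, targets and capture radii. For equal speeds, we show that the standoff $S$ needed to guarantee a 1 vs. 1 win is $\Theta(h^2)$, while two defenders need only $O(h)$. For a speed ratio $\gamma\ge1$, let $\theta_0=0$ and $\theta_{m+1}=(1+2\theta_m)/\gamma$. For fixed $\gamma$ and fixed $S$ strictly between $\theta_m$ and $\theta_{m+1}$, with $m\ge1$, we show that stopping one attacker takes $\Theta(h^{1/m})$ defenders.

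## I. Introduction

Multiplayer reach-avoid games model the protection of a target by one team against another. The joint state space is too large for dynamic programming, so these games are usually broken into small subgames. Chen, Zhou and Tomlin [1] combine 1 vs. 1 outcomes by maximum matching. They certify those outcomes cheaply by *path defense*: a defender on a shortest path tracks an image of the attacker, and captures the attacker if it touches the path.

Path defense applies when one shortest path between boundary points encloses the target and the defender can reach it in time. Among many obstacles, such a path need not exist. The defending team then has two resources, more defenders and earlier warning. This paper studies how much of each is needed, given only the size of the target and the number $h$ of obstacles.

Earlier work does not determine this trade-off. Three pursuers can catch an equally fast evader in any planar graph [2] or polygonal domain [3], but they have no target to protect in the meantime. Bounds that grow with $h$ are known when the pursuers have limited visibility [4]. The complexity of guarding a given subgraph is studied in [5]. For reach-avoid games with polygonal obstacles, [6] gives sufficient winning conditions, and [7] shows that a pursuer cannot always confine an evader to its initial dominance region. Closest to our question, Zhao and Ji [8] construct games with $h$ obstacles in which $h+1$ defenders win from prescribed positions and no proper subteam does. We know of no earlier bounds that relate team size to warning distance in terms of $h$.

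For the two-player game with equal speeds, we show that the standoff needed in the worst case is of order $h^2$ target radii. The defender uses a closed path of defense. Below this order, all pairwise outcomes can be losses, although two cooperating defenders already win from a standoff of order $h$.

For larger teams, we determine the order of the number of defenders needed at a fixed standoff, for every speed ratio $\gamma\ge1$ and away from an explicit sequence of thresholds and its limit. With equal speeds, it is $h$ for standoffs between $1$ and $3$, $h^{1/2}$ between $3$ and $7$, $h^{1/3}$ between $7$ and $15$, and so on. The defenders surround the target with many short paths of defense, arranged so that the attacker threatens few of them at once. Defenders are paired with paths, and the pairing changes over time.

Several tools are borrowed. Tracking an image on a shortest path comes from [2] and [1]. Loops are split as in Thomassen's three-path argument [9]. Our closed path of defense is related to the retractions of planar graphs onto cycles in [10], [11], and its analysis uses Hopf's chord theorem [12]. The attacker's strategy in Section IV-C adapts the high-girth evasion argument of [2].

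## II. The Reach-Avoid Problem

### A. The Multiplayer Game with a Common Base

The free space $\Omega\subset\mathbb R^2$ is compact and connected. It is bounded by disjoint simple closed polygons, one outer and at most $h$ inner. In the proofs, an *obstacle* is the closure of any component of $\mathbb R^2\setminus\Omega$. Counting the exterior, there are at most $h+1$ of them. The length of a shortest path in $\Omega$ is denoted $\operatorname{dist}(x,y)$.

There are $N_A$ attackers and $N_D$ defenders. They stay in $\Omega$ and obey
$$\|\dot x_A\|\le1,\qquad \|\dot x_D\|\le\gamma,\qquad \gamma\ge1 .$$
An attacker is captured when it comes within Euclidean distance $R_C\ge0$ of a defender. It is *stopped* if it never reaches the target uncaptured.

All defenders start at a *base* $o$. The target $\mathcal T\subset\Omega$ is nonempty and compact, and lengths are scaled so that $\operatorname{dist}(o,x)\le1$ on $\mathcal T$. The *height* of $x\in\Omega$ is
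$$H(x)=\operatorname{dist}(o,x)-1 .$$
The game has *standoff* $S>0$ if every attacker starts at height at least $S$. All initial positions lie in the interior of $\Omega$.

The defenders observe the attackers' current positions and use nonanticipative strategies. The attacking strategies below consult the defenders' positions at only finitely many instants, so they define a play against any such strategy.

### B. The Single-Attacker Game

**Definition 1. Worst-case team size.** Let $n_\gamma(h,S)$ be the least number of defenders that can stop one attacker in every game with parameters $\gamma$, $h$ and $S$. It is infinite if no number suffices.

We address two questions:

1. For which $S$ is $n_1(h,S)=1$, so that every pairwise outcome favors the defender?
2. For fixed $\gamma$ and $S$, how does $n_\gamma(h,S)$ grow with $h$?

Giving each attacker its own squad shows that $N_A\,n_\gamma(h,S)$ defenders can stop all attackers. Our defending strategies work with $R_C=0$, and their captures occur at positive height. Our attacking strategies work for all sufficiently small $R_C>0$, where the bound on $R_C$ depends on the domain.

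## III. Fences

Fix one attacker, with initial position $a$.

**Definition 2. Essential loop.** A *loop* is a closed curve in $\mathbb R^2\setminus\{o,a\}$. It may cross itself and the obstacles. Its *index* is its winding number around $o$ minus its winding number around $a$. It is *essential* if its index is nonzero.

An essential loop meets every curve from $o$ to $a$. In particular, a loop contained in an obstacle has index zero, since the interior of $\Omega$ is connected.

The index is also additive. Suppose an essential loop is split into several loops by adding arcs that avoid $o$ and $a$, each traversed once in each direction. Then at least one of the new loops is essential.

**Definition 3. Fence.** Given $\eta>0$, let $E=\{x\in\Omega:H(x)\ge\eta\}$. Let $d_E$ be the shortest-path distance within $E$, which may be infinite. A *panel* is a shortest path in $E$ between two points, possibly equal. A *passage* is a curve within one obstacle. A *fence* is an essential loop given as a finite cyclic list of panels and passages.

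Since $E$ is compact, shortest paths exist whenever $d_E$ is finite. Panels are counted as entries of the list. They serve as paths of defense, and the next lemma shows that passages need no guard.

**Lemma 1.** *Let $H(a)>\eta$. Suppose an essential loop lies in the union of the obstacles and a compact set $F\subset E$. Then any path in $\Omega$ that starts at $a$ and reaches height $\eta$ meets $F$ no later than it first reaches that height.*

*Proof.* Stop the path when it first has height $\eta$, and extend it by a shortest path to $o$. The extension leaves $E$ immediately. If the original part misses $F$, then so does the whole path. Push the path slightly into the interior of $\Omega$, keeping its endpoints fixed. It now misses both $F$ and the obstacles, so it misses the essential loop. This is impossible. ∎

The next lemma provides a fence whose size does not depend on the number of vertices of $\Omega$.

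**Lemma 2.** *Let $0<\eta\le1/5$ and $H(a)\ge5\eta$. There is a fence made of at most $3(h+1+100/\eta^2)$ steps, where each step is either one panel or a passage between two panels. Every panel is a segment of length less than $\eta$ on which $2\eta<H<5\eta$.*

*Proof.* Call $\{3\eta<H<4\eta\}$ the *band*. Triangulate $\Omega$ with triangles of diameter less than $\eta$. Let $X$ be the union of the triangles that contain a point of height at most $3\eta$. Then $H<4\eta$ on $X$, the base is interior to $X$, and $a\notin X$.

The oriented boundary of $X$ therefore has total index one, so it contains an essential closed walk. Each edge of this walk either lies on $\partial\Omega$ or borders a triangle outside $X$. Edges of the second kind lie in the band. At least one occurs, since the walk is essential.

Next, give each point $z$ of the band a label. If $z$ is at Euclidean distance less than $\eta$ from an obstacle, its label is a nearest obstacle. Otherwise its label is a cell containing $z$ in a fixed square grid of side $\eta/2$. The band lies within distance $2$ of $o$, so the number of labels is at most
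$$h+1+(8/\eta+2)^2\le h+1+100/\eta^2 .$$

Any two points with the same label can be joined by a *link*. For a cell, the link is the segment between them. For an obstacle, it consists of the shortest segments from the two points to that obstacle, joined by any passage. All these segments lie in $\Omega$ and are shorter than $\eta$. They are thus panels with $2\eta<H<5\eta$.

The essential walk above is a cyclic sequence of band edges and links, because each maximal run along $\partial\Omega$ is a link. Among all essential loops of this form, choose one with the fewest steps. Suppose two nonconsecutive vertices had the same label. A link between them would split the loop into two loops with fewer steps, one of them essential. Hence vertices with equal labels are pairwise consecutive, and each label occurs at most three times. ∎

## IV. The Standoff for the 1 vs. 1 Game

In this section $\gamma=1$. We have not optimized the constants.

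**Theorem 1.** *Let $L=15(h+2501)$.*

1. *If $S\ge4(2h+3)L+1$, then $n_1(h,S)=1$.*
2. *If $S\le(h+1)^2/576$, then $n_1(h,S)\ge2$.*
3. *If $S\ge L+3$, then $n_1(h,S)\le2$.*

### A. Walking Along a Fence

A defender cannot follow a passage, but it can travel between the ends of one by way of the base. We first build this detour into the geometry.

Take the fence of Lemma 2 with $\eta=1/5$. The ends of its passages have height less than $1$, so they are within distance $2$ of $o$. In each obstacle that has passages, choose an interior hub. Join the hub to the ends of those passages by polygonal arcs through the interior of the obstacle, disjoint except at the hub. Call these arcs *spokes*.

Let $Y\subset\mathbb R^2$ be the union of $E$ and the spokes. Length in $Y$ is Euclidean on $E$, and is rescaled on each spoke so that the spoke has length $2$. Define $w:Y\to\Omega$ to be the identity on $E$, to send each hub to $o$, and to send each spoke uniformly onto a shortest path from $o$. This map does not increase length. A defender can therefore carry out any unit-speed motion in $Y$ by occupying its image under $w$.

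Replacing each passage by two spokes does not change the index of the fence. There are at most $3(h+2501)$ steps, each now shorter than $5$. So $Y$ contains an essential loop $\Gamma_0$ of length at most $L$.

Write $Y_t$ for the union of the spokes and $\{x\in E:H(x)\le t\}$. If $1\le t<H(a)$, this compact set contains $\Gamma_0$ and avoids $o$ and $a$. By the Arzelà–Ascoli theorem, it contains a shortest essential loop, which has positive length. The same holds among loops through a given point of $\Gamma_0$.

### B. Closed Paths of Defense

On a closed path, the attacker's image can run away from the defender forever. We avoid this by finding a height at which every position on the path is safe for the defender.

**Lemma 3.** *Let $t_j=2jL$ for $1\le j\le2h+3$, and let $H(a)\ge t_{2h+3}+L$. For some $j$, every essential loop in $Y$ through a point of height $t_j$ has length at least $2L$.*

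*Proof.* Suppose that for every $j$ there is an essential loop $\Gamma_j$, shorter than $2L$, through a point $x_j$ of height $t_j$. This loop cannot reach a spoke. It lies in $\Omega$, with heights in $I_j=(t_j-L,t_j+L)$. The intervals $I_j$ are disjoint.

The loop $\Gamma_j$ lies in the open Euclidean disk of radius $L$ about $x_j$. It winds around $o$ or $a$, so that point lies in the disk too. But both $o$ and $a$ are at travel distance at least $L$ from $x_j$. Hence the segment from $x_j$ to that point leaves $\Omega$. An initial part of this segment lies in $\Omega$ and joins $x_j$ to an obstacle $O_j$. Let $K_j$ be the union of this part and $\Gamma_j$. It is path connected, and its heights lie in $I_j$.

Two of the $h+2$ obstacles $O_1,O_3,\dots,O_{2h+3}$ coincide, say $O_j=O_{j'}$ with $j+1<j'$. A shortest path $\pi$ from $o$ to $a$ meets every $\Gamma_i$, and height increases along it. Follow $\pi$ from $o$ to $K_j$. Pass through $K_j$, the interior of $O_j$, and $K_{j'}$. Then follow $\pi$ to $a$. This curve avoids the essential loop $\Gamma_{j+1}$, a contradiction. ∎

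Let $t$ be the height given by Lemma 3. Let $\Gamma$ be a shortest essential loop in $Y_{t+1}$, and let $\ell\le L$ be its length. Every point of $\Gamma\cap E$ has height below $t$. Otherwise, adding a round trip down to height $t$ would give an essential loop of length at most $L+2<2L$, contrary to Lemma 3.

Let $g(x)\ge\ell$ be the infimum of the lengths of essential loops in $Y_{t+1}$ through $x$. We use Hopf's chord theorem [12] in the following form: *if a compact connected subset of $\mathbb C$ contains two points whose difference is a positive integer, then it contains two points whose difference is $1$.*

**Lemma 4.** *A loop in $Y_{t+1}$ through $x$ with index $n\ge1$ has length at least $(n-1)\ell+g(x)$.*

*Proof.* We may assume that the loop $c$ has finite length and is parametrized starting from $x$. Let $\phi(s)$ be a continuous branch of
$$\frac1{2\pi i}\log\frac{c(s)-o}{c(s)-a}. \tag{1}$$
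Its endpoints differ by $n$. If $n\ge2$, Hopf's theorem gives $s<s'$ with $\phi(s')-\phi(s)=\pm1$. Then $c(s)=c(s')$, and $c|_{[s,s']}$ is a loop of index $\pm1$.

Delete this subloop. The length falls by at least $\ell$, the index changes by one, and the remaining loop still passes through $x$. Repeat while the index is at least two. The process ends because the length is finite. It takes at least $n-1$ deletions, and leaves an essential loop through $x$. ∎

In particular, $\Gamma$ can be oriented to have index one. Let $\widetilde Y$ be the covering space of $Y_{t+1}$ on which the logarithm in (1) is single-valued. Let $\tilde d$ be its path distance, and let $\tau$ be the deck transformation that adds $1$ to (1). Lift $\Gamma$ to a unit-speed curve $\widetilde\Gamma:\mathbb R\to\widetilde Y$, so that $\widetilde\Gamma(s+\ell)=\tau\widetilde\Gamma(s)$.

**Definition 4. Level set images on a closed path.** For $\tilde x\in\widetilde Y$, set
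$$\alpha(\tilde x)=\sup_s\big[s-\tilde d(\tilde x,\widetilde\Gamma(s))\big],\qquad \beta(\tilde x)=\inf_s\big[s+\tilde d(\tilde x,\widetilde\Gamma(s))\big].$$

These are the two level set images of [1], with the anchor points moved to infinity. Both are 1-Lipschitz on the points at finite distance from $\widetilde\Gamma$. Elsewhere they equal $-\infty$ and $+\infty$.

**Lemma 5.** *If $\tilde x$ lies over $x$, then $\beta(\tilde x)-\alpha(\tilde x)\ge g(x)-\ell\ge0$. Moreover, $\alpha(\widetilde\Gamma(s))=\beta(\widetilde\Gamma(s))=s$.*

*Proof.* Given $s$ and $s'$, choose $n\ge1$ with $s+n\ell\ge s'$. Travel from $\tilde x$ to $\widetilde\Gamma(s')$, then along $\widetilde\Gamma$ to $\widetilde\Gamma(s+n\ell)$, then to $\tau^n\tilde x$. This path projects to a loop of index $n$ through $x$. By Lemma 4,
$$\tilde d(\tilde x,\widetilde\Gamma(s'))+(s+n\ell-s')+\tilde d(\tilde x,\widetilde\Gamma(s))\ge(n-1)\ell+g(x).$$
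Taking the infimum over $s$ and $s'$ gives the first claim. At $\widetilde\Gamma(s)$, the definitions give $\alpha\ge s\ge\beta$, so equality holds. ∎

*Proof of Theorem 1, part 1.* The defender walks to a point of $\Gamma\cap E$, which takes time less than $t+1$. Since $H(a)\ge2t+1$, it arrives before the attacker reaches height $t$.

A *phase* begins when the attacker reaches height $t$, and ends when it next reaches height $t+1$. Each phase lasts at least one time unit. Between phases the defender stands still.

At the start of a phase, choose a lift $\tilde x_A$ of the attacker's position. Lemmas 3 and 5 give $\beta(\tilde x_A)-\alpha(\tilde x_A)\ge2L-\ell\ge\ell$. The defender's current position is therefore $w(\Gamma(p_0))$ for some $p_0\in[\alpha,\beta]$. During the phase, lift the attacker's trajectory continuously and keep the defender at $w(\Gamma(p))$, where
$$p=\operatorname{median}\{\alpha(\tilde x_A),\,p_0,\,\beta(\tilde x_A)\}.$$
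This requires speed at most one.

By Lemma 1, the attacker cannot leave $E$ without first touching $\Gamma$. Any such contact occurs below height $t$, hence during a phase. Since $\Gamma$ has index one, $\tilde x_A=\widetilde\Gamma(s)$ for some $s$ at that moment. Lemma 5 gives $p=s$, so the attacker is captured. ∎

### C. A Quadratic Lower Bound

*Proof of Theorem 1, part 2.* If $h\le8$, then $S<1$. In a straight corridor, an attacker at height $S$ reaches a target at height $0$ before any defender. So assume $h\ge9$, and let $n\ge1$ be the largest integer with $6\cdot2^n-3\le h$.

We construct a plane graph $G$ with edge lengths. Take three complete binary trees of depth $n$, with their leaves at level $0$. Join every leaf to $o$ by an edge of length $1$. The leaves form the target. Edges between levels $i$ and $i+1$ have length $2^{i-1}$, so level $i$ is at distance $(2^i+1)/2$ from $o$.

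The three roots form ring $0$. Around it place rings $1,\dots,2^n$, each with three vertices. Join each vertex of ring $j$ to a different pair of vertices of ring $j-1$, so that the two rings span a hexagon. Give these edges length $\lambda_j$, where
$$2^{n-1}>\lambda_1>\lambda_2>\dots>\lambda_{2^n}>2^{n-2}.$$
The hexagons can be nested, so $G$ is planar. It has $6\cdot2^n-3$ bounded faces. Edges join only consecutive layers, and their lengths depend only on those layers. Hence every descending path is a shortest path.

Let $v$ be a vertex other than $o$ or a leaf. It has two lower neighbors $u,u'$ at a common distance $\lambda$. Every simple path from $u$ to $u'$ that avoids $v$ is longer than $2\lambda$:

- If $v$ is in a tree, the path passes through $o$ and has length at least $2\lambda+1$.
- If $v$ is in ring $j\ge1$ and the path uses a tree edge, it passes through $o$ and is longer than $2^n>2\lambda$.
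- Otherwise the path has an even number of edges, all between rings. With four or more, it is longer than $2^n$. With two, it passes through ring $j-2$ and has length $2\lambda_{j-1}>2\lambda_j$.

Choose $0<\mu\le1/2$ so that all these paths have length at least $2\lambda+2\mu$. For any point $p\in G$ and any $0<\mu'\le\mu$,
$$d_G(p,v)\ge\mu'\quad\Longrightarrow\quad\max\{d_G(p,u),d_G(p,u')\}\ge\lambda+\mu'. \tag{2}$$
This is immediate if a shortest path from $p$ to $u$ or $u'$ passes through $v$. If none does, two such paths together join $u$ to $u'$ while avoiding $v$, and (2) again follows.

Draw $G$ with polygonal edges of the prescribed lengths, by shrinking a plane drawing and adding zigzags. Let $\Omega$ be a thin polygonal neighborhood of $G$, with one hole for each bounded face. Given $\zeta>0$, it can be made so thin that every point of $\Omega$ is within travel distance $\zeta$ of $G$, and
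$$d_G-\zeta\le\operatorname{dist}\le d_G\quad\text{on }G.$$
The lower bound holds because paths of bounded length in shrinking neighborhoods have subsequential limits in $G$, and length is lower semicontinuous. Thus (2) holds in $\Omega$ for $3\zeta<\mu'\le\mu$, with $\lambda+\mu'-3\zeta$ on the right. Take $3\zeta(n+2^n)\le\mu/2$.

The attacker starts on the outermost ring. At each vertex it runs to a lower neighbor supplied by (2). If it begins an edge at distance at least $\mu'$ from the defender, the triangle inequality keeps that distance at least $\mu'-3\zeta$ along the whole edge. It reaches a leaf after $n+2^n$ edges, always at travel distance at least $\mu/2$ from the defender. By compactness of $\Omega$, the Euclidean distance also has a positive lower bound, and we take $R_C$ below it.

The attacker's initial height is at least $2^n\cdot2^{n-2}$. By maximality of $n$, we have $2^n>(h+3)/12$, so this height exceeds $(h+1)^2/576$. ∎

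### D. Adding a Second Defender

*Proof of Theorem 1, part 3.* Fix $z\in\Gamma_0\cap E$, so that $H(z)<1$. Let $\Gamma$ now be a shortest essential loop through $z$ in $Y_{L+1}$. Let $\ell\le L$ be its length and $z'$ its midpoint.

Both halves of $\Gamma$ are shortest paths in $Y$. Indeed, a shorter path from $z$ to $z'$ would stay in $Y_{L+1}$. It would split $\Gamma$ into two shorter loops through $z$, one of them essential.

Both defenders walk to $w(z')$, which takes time at most $2+L/2$. Until then, the attacker's path distance $d_Y(x_A,z)$ is at least $L/2$. Afterwards, each defender takes one half of $\Gamma$. It occupies the image under $w$ of the point on its half at distance $\min\{d_Y(x_A,z),\ell/2\}$ from $z$. An attacker that touches either half is captured, and Lemma 1 completes the proof. ∎

## V. From One Defender to Many

We now allow any $\gamma\ge1$. Let $f(t)=(1+2t)/\gamma$, and define the increasing sequence
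$$\theta_0=0,\qquad\theta_{i+1}=f(\theta_i).$$
Thus $\theta_m=\big((2/\gamma)^m-1\big)/(2-\gamma)$ for $\gamma\ne2$, and $\theta_m=m/2$ for $\gamma=2$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $\gamma\ge1$ and all integers $m\ge1$ and $h\ge0$.*

1. *If $0<\delta\le1$ and $S\ge(1+\delta)\theta_m$, then*
$$n_\gamma(h,S)\le C\,\frac{m^2}{\delta}\Big(h+\frac{\gamma^2m^2}{\delta^2}\Big)^{1/m}.$$
2. *If $S<\theta_{m+1}$, then $n_\gamma(h,S)\ge\lfloor(h+1)^{1/m}\rfloor$. This holds even in a rectangle whose obstacles are parallel rectangles.*

*In particular, for fixed $\gamma$ and fixed $S\in(\theta_m,\theta_{m+1})$, we have $n_\gamma(h,S)=\Theta(h^{1/m})$ as $h\to\infty$.*

### A. Defending a Panel from the Base

Assume the hypotheses of part 1. Put $\varepsilon=\delta/m$ and
$$\eta_i=\frac{\varepsilon\theta_{i+1}}{13},\qquad b_0=5\eta_0,\qquad b_i=(1+i\varepsilon)\theta_i\quad(1\le i\le m).$$
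Then $H(a)\ge b_m$, and for $0\le i<m$,
$$\max\{b_i,f(b_i)\}+3\eta_i\le b_{i+1}\le2\theta_{i+1}. \tag{3}$$
To see this, note that the maximum is at most $(1+i\varepsilon)\theta_{i+1}$ if $i\ge1$, and at most $\theta_1+10\eta_0$ if $i=0$. We use Definition 3 with $\eta=\eta_0$, and write $u_+=\max\{u,0\}$.

**Definition 5. Rank, route and zone.** A panel may be given *rank* $i$, where $0\le i<m$, if it is shorter than $\eta_i$ and its heights are at most $b_i$. Let $\sigma$ be such a panel, running from $y$ to $e$. Its *route* is a shortest path from $o$ to $y$, followed by $\sigma$. Denote the length of the route by $\ell_\sigma$. The *lag*, *range* and *zone* of $\sigma$ are
$$\lambda_\sigma=(\gamma-1)(H(y)-\eta_i)_+,\qquad r_\sigma=\frac{(\ell_\sigma-\lambda_\sigma)_+}{\gamma},$$
$$Z_\sigma=\{x\in E:d_E(x,\sigma)<r_\sigma+\eta_i\}.$$

**Lemma 6.** *If $\sigma$ has rank $i$ and $x\in Z_\sigma$, then both $H(x)$ and $d_E(x,\sigma)$ are less than $b_{i+1}$.*

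*Proof.* Both quantities are less than $H(y)+r_\sigma+2\eta_i$. Also,
$$\ell_\sigma-\lambda_\sigma\le1+(2-\gamma)H(y)+\gamma\eta_i .$$
Hence $H(y)+r_\sigma\le\max\{H(y),f(H(y))+\eta_i\}$. Now apply (3). ∎

For $x$ at finite $d_E$-distance from $\sigma$, define
$$s_\sigma(x)=\big(\ell_\sigma-\lambda_\sigma-d_E(x,e)-(\gamma-1)\,d_E(x,\sigma)\big)_+ .$$
A defender *serves* $\sigma$ by standing at arc length $s_\sigma(x_A)$ along the route. When $\gamma=1$, this is the level set image with anchor $e$, continued back to the base.

**Lemma 7.** *While the attacker moves in $E$, serving $\sigma$ requires speed at most $\gamma$. The serving defender is at the base whenever $d_E(x_A,\sigma)\ge r_\sigma$. If the attacker touches $\sigma$, this defender can capture it at positive height.*

*Proof.* The function $s_\sigma$ is $\gamma$-Lipschitz for $d_E$, which gives the first claim. The second follows from $d_E(x,e)\ge d_E(x,\sigma)$.

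Suppose the attacker touches $\sigma$ at a point $x$, at arc length $u$ along the route. Since $\sigma$ is a shortest path in $E$, we have $d_E(x,e)=\ell_\sigma-u$. So $s_\sigma(x)=(u-\lambda_\sigma)_+$, and the defender is at most $\lambda_\sigma$ behind. If $\lambda_\sigma=0$, the attacker is captured at once.

Otherwise, the defender runs along the route to $x$ and then follows the attacker's trail. It catches up within time
$$\frac{\lambda_\sigma}{\gamma-1}=H(y)-\eta_i<H(x).$$
The attacker needs time at least $H(x)$ to reach height zero. ∎

### B. Thinning the Fence

A panel occupies a defender only while the attacker is in its zone. We therefore want a fence whose zones overlap little. Wherever many zones share a point, we reroute the fence through that point.

**Lemma 8.** *Let $N=6(h+1+100/\eta_0^2)$ and $B=\lceil54N^{1/m}/\varepsilon\rceil$. There is a fence, with panels of ranks $0,\dots,m-1$, such that every point lies in at most $B+1$ zones of each rank.*

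*Proof.* Start with the fence of Lemma 2, and give its at most $N$ panels rank $0$. For $i=0,\dots,m-2$ in turn, repeat the following operation as long as some point $x$ lies in $B+2$ zones of rank $i$.

List the corresponding panels as $\sigma_1,\dots,\sigma_{B+2}$ in their cyclic order. Let $\pi_j$ be a shortest path in $E$ from $x$ to a nearest point $p_j$ of $\sigma_j$. It lies in $Z_{\sigma_j}$. By Lemma 6, its length and its heights are less than $b_{i+1}$. In particular, it avoids $o$ and $a$.

These paths split the fence into $B+2$ loops. The $j$th follows $\pi_j$, then the fence from $p_j$ to $p_{j+1}$, then $\pi_{j+1}$ backwards, with indices read cyclically. Choose an essential one as the new fence.

The surviving parts of $\sigma_j$ and $\sigma_{j+1}$ keep rank $i$, and their zones are recomputed. Cut each of $\pi_j$ and $\pi_{j+1}$ into $\lceil26/\varepsilon\rceil\le27/\varepsilon$ equal parts. Since
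$$b_{i+1}\le2\theta_{i+2}=26\eta_{i+1}/\varepsilon,$$
these parts can be given rank $i+1$.

Each operation removes at least $B$ panels of rank $i$, so stage $i$ ends. It adds at most $54/\varepsilon$ panels of rank $i+1$. Panels of lower rank are either removed or left unchanged, so the bounds obtained at earlier stages persist.

Let $N_i$ be the number of panels of rank $i$ once the stages below $i$ are complete. Then
$$N_{i+1}\le\frac{54}{\varepsilon B}N_i\le N^{-1/m}N_i .$$
It follows that $N_{m-1}\le N^{1/m}\le B$. The last rank thus satisfies the bound without further operations. ∎

### C. Time-Varying Defender-Panel Pairings

**Algorithm 1.**

1. Build the fence of Lemma 8. Start with $m(B+1)$ idle defenders at the base.
2. When $d_E(x_A,\sigma)$ falls to $r_\sigma$ for an unserved panel $\sigma$, assign an idle defender to serve it.
3. When the attacker leaves the zone of a served panel, make its defender idle again. Process simultaneous releases before assignments.
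4. When the attacker first touches a panel, let that panel's defender capture it as in Lemma 7.

*Proof of Theorem 2, part 1.* By Lemma 6, the attacker starts outside every zone. By Lemma 7, a defender is at the base both when it is assigned and when it is released. So all trajectories are continuous and have speed at most $\gamma$. Successive changes at a panel of rank $i$ are at least $\eta_i$ apart in time, so changes cannot accumulate.

A panel is served only while the attacker is in its zone. By Lemma 8, an idle defender is therefore available whenever one is needed. By Lemma 1, the attacker must touch a panel before leaving $E$. That panel is served at the moment of contact, so the attacker is captured at positive height.

The number of defenders is
$$m(B+1)\le56\,(m^2/\delta)\,N^{1/m}.$$
Substituting $\eta_0=\delta/(13\gamma m)$ into $N$ gives the stated bound. ∎

### D. A Matching Lower Bound

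*Proof of Theorem 2, part 2.* Let $q=\lfloor(h+1)^{1/m}\rfloor$. We may assume $q\ge2$. Choose $\kappa\in(0,1)$ such that the numbers $c_i=(1-\kappa)\theta_i$ satisfy $c_{m+1}>S$. Then
$$1+2c_i-\gamma c_{i+1}=\kappa\qquad(0\le i\le m). \tag{4}$$
Choose $\omega>0$, smaller than each $c_{i+1}-c_i$ for $0\le i\le m$, such that
$$(\gamma m+3)\,\omega<\kappa,\qquad 1+c_{m+1}\ge(1+S)(1+2\omega). \tag{5}$$

Start with the rectangle $[0,\omega]\times[-2\omega,\,2+c_{m+1}]$, in coordinates $(x_1,x_2)$. For $1\le j<q^m$, insert a thin rectangular wall centered on the line $x_1=j\omega/q^m$. The wall has *order* $i$ if $q^{i-1}$ is the largest power of $q$ dividing $j$. It then extends from $x_2=0$ to $x_2=1+c_i-\omega$. There are $q^m-1\le h$ walls.

The walls of order at least $i$ divide the slab $0<x_2<1+c_i-\omega$ into *$i$-lanes*. A lane can be entered only through its top or its bottom. There are $q$ $m$-lanes, and every $(i+1)$-lane contains $q$ $i$-lanes.

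Put the base at $(\omega/2,-\omega)$ and the attacker at $(\omega/2,1+c_{m+1})$. Let $\mathcal T=\Omega\cap\{x_2\le1\}$. The target lies within distance $1+2\omega$ of the base. By (5), dividing all lengths by $1+2\omega$ gives a game with standoff $S$. We work in the unscaled coordinates.

The attacker descends at full speed. Let $t_i$ be the time at which it reaches $x_2=1+c_i$, so that $t_{m+1}=0$ and $t_0$ is its arrival time. At time $t_i$, for $i=m,\dots,1$, it examines the $q$ $i$-lanes available below it and chooses one containing the fewest defenders. We *mark* the defenders in that lane. The attacker moves horizontally to the center line of the lane and resumes its descent. At most $m\lfloor N_D/q\rfloor$ defenders are ever marked.

The attacker has finitely many possible paths, all in the interior of $\Omega$. Take $R_C\le\omega$ smaller than their distance to $\partial\Omega$. We claim that an unmarked defender cannot make a capture.

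Suppose one does, at a time $t\le t_0$ when the attacker has $x_2=1+z$, where $z\ge0$. Let $t'$ be the last earlier time at which this defender had $x_2\le0$. Choose $i\in\{0,\dots,m\}$ with $t_{i+1}\le t'<t_i$. Let $P$ be the defender's path during $[t',t]$, extended by the segment to the attacker. This segment lies in $\Omega\cap\{x_2>0\}$ and has length at most $\omega$.

The path $P$ reaches $x_2\ge1+c_i-\omega$. This is clear if $z\ge c_i-\omega$. Otherwise $i\ge1$ and $t>t_i$, and the attacker is in the chosen $i$-lane. The defender was outside this lane at time $t_i$ and has kept $x_2>0$ since. So $P$ enters the lane through its top.

In both cases $P$ has length at least $1+2(c_i-\omega)-z$. On the other hand,
$$t-t'\le t-t_{i+1}\le c_{i+1}-z+m\omega .$$
Therefore
$$1+2(c_i-\omega)-z\le\gamma(c_{i+1}-z+m\omega)+\omega .$$
By (4), this gives $\kappa\le(1-\gamma)z+(\gamma m+3)\omega$, contradicting (5). The claim follows.

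If $N_D<q$, no defender is marked, and the attacker reaches the target. ∎

**Remark 1.** The width $\omega$ does not depend on $h$. If capture also requires an unobstructed line of sight, as in [6], the proof needs only $R_C\le\omega$. Under that rule, the order $h^{1/m}$ holds with a small positive capture radius independent of $h$.

**Remark 2.** The ranges below and above all the thresholds are elementary. If $S<\theta_1=1/\gamma$, the attacker wins the race along a straight corridor, so $n_\gamma(h,S)=\infty$. If $\gamma>2$, the thresholds increase to $1/(\gamma-2)$. Above that standoff, one defender wins by running to $a$ and following the attacker's trail, since $(1+H(a))/(\gamma-1)<H(a)$.

### E. Defender Cooperation

For equal speeds and large $h$, the results give the following table. Here $C$ is a sufficiently large absolute constant.

| Standoff | Defenders needed against one attacker |
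|---|---|
| $S<1$ | no number suffices |
| $1<S<3$ | $\Theta(h)$ |
| $3<S<7$ | $\Theta(h^{1/2})$ |
| $2^m-1<S<2^{m+1}-1$ | $\Theta(h^{1/m})$ |
| $S\ge h^{C/\log\log h}$ | $O(\log^3h)$ |
| $S\ge Ch$ | at most $2$ |
| $S\ge Ch^2$ | $1$ |

In the rows with $\Theta$, the standoff is fixed and the constants depend on it. The fifth row is Theorem 2 with $\delta=1$ and $m=\lceil\log h/\log\log h\rceil$.

Theorem 1 shows how much can be lost by using only pairwise outcomes. Take the domain of Section IV-C with $h$ large, and start all attackers on the outermost ring. Every defender loses to every attacker. The maximum matching is therefore empty for any $N_D$, even if the pairwise outcomes are computed exactly. Yet $2N_A$ cooperating defenders stop every attacker.

The dependence on $N_A$ is also sharp in a common variant of the game.

**Corollary 1.** *Suppose each defender can capture only one attacker, of its own choosing. Fix $\gamma\ge1$, $m\ge1$ and $S\in(\theta_m,\theta_{m+1})$. The worst-case number of defenders needed to stop all $N_A$ attackers is $\Theta(N_Ah^{1/m})$, uniformly in $N_A,h\ge1$.*

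*Proof.* For the upper bound, run Algorithm 1 with a separate squad for each attacker. For the lower bound, let all attackers travel together in the construction of Section V-D. Only marked defenders make captures, so at most $mN_D/q$ attackers are stopped. Stopping all of them requires $N_D\ge N_Aq/m$. This inequality is trivial when $q=1$, and $q\ge h^{1/m}/2$ in all cases. ∎

## VI. Conclusion and Future Work

We studied the worst-case cost of protecting a bounded target from a common base among $h$ polygonal obstacles. At equal speeds, one defender needs a standoff of order $h^2$, and two need at most order $h$. At a fixed standoff strictly between the thresholds $\theta_m$ and $\theta_{m+1}$, with $m\ge1$, the team size needed is of order $h^{1/m}$. None of the upper bounds depends on the shapes of the obstacles or on their number of vertices.

Several questions remain open. We have not determined the team size at the thresholds themselves, or at their limit when $\gamma>2$. For two equally fast defenders, Theorems 1 and 2 place the required standoff between the orders $h^{\log_32}$ and $h$. When defenders can make repeated captures, we do not know how much is saved by sharing squads among attackers. Finally, we have not analyzed the cost of computing the fences.
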